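\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue}

\newcommand{\tw}{\tilde{\omega}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ninf}[1]{\|#1\|_{\infty}}

\begin{document}

\title{An Elementary Stability Proof for Nash Equilibrium Seeking with Bounded Update Rates in Diagonally Dominant Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar for Nash equilibrium seeking with bounded update rates. The setting is theirs: quadratic payoffs, each strictly concave in its player's own action, a strictly diagonally dominant interaction matrix, and distinct probing frequencies that are integer multiples of a base frequency $\tw$. Once the probing oscillation is subtracted, one period of the closed loop is, up to a small error, an Euler step that contracts the maximum norm. An induction then shows that, from any bounded set of initial actions and for large $\tw$, the actions converge exponentially to a neighborhood of the equilibrium of radius $O(\tw^{-1/2})$. We also prove that this order is optimal. The residual written as $\mathcal{O}(1/\tw)$ in the original theorem is therefore correct in the sense defined there, namely a term that tends to zero, but not as a bound of the form $C/\tw$.
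\end{abstract}

\section{Introduction}
\label{sec1}

In a \textit{noncooperative game}, each player chooses an action and receives a payoff that depends on the actions of all. A \textit{Nash equilibrium} is a choice of actions from which nobody gains by deviating alone \cite{N:1951,Basar:1999}. Players who can measure their own payoffs, but have no model of the game, can still approach such a point by \textit{extremum seeking} (ES) \cite{KW:2000}, as shown in \cite{FKB:2012}. Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar \cite{ROKB:2025} proposed a Nash equilibrium seeking (NES) scheme built on the ES law with \textit{bounded update rates} of \cite{SK:2014}. Their main result, Theorem~5.1, asserts local exponential convergence to a small residual set in diagonally dominant quadratic games.

The update rates grow like the square root of the probing frequency, so first-order averaging does not apply to the actions directly. The proof in \cite{ROKB:2025} computes a Lie-bracket system and proves its stability with Gershgorin's theorem and a Lyapunov equation. It then quotes an approximation theorem from \cite{GL:1993} to return to the true dynamics, and most of the difficulty lies in that step. In \cite{DSEJ:2013}, such a step is carried out by proving closeness of trajectories on finite intervals and passing to infinite time along the lines of \cite{MA:2000}. Other routes use a Volterra expansion over each period \cite{GZE:2018}, a second-order near-identity transformation \cite{AP:2024}, or a transformation to a time-delay system \cite{ZF:2022,ZF:2023}. For bounded ES of maps of one or two variables, the authors of \cite{MMF:2024,MMF:2025} combine a state transformation with Lyapunov functions and comparison arguments.

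In this paper, we prove the theorem from the chain rule, the orthogonality of cosines, and one induction. Subtracting from each action the sine of the player's own phase cancels the large term in the dynamics exactly. The bound on the update rates limits the motion during one period in advance, so the state can be frozen over that period without a Gronwall estimate. The result is an Euler step, which contracts by diagonal dominance. No Lie bracket, series expansion, averaging theorem or Lyapunov equation is needed. Under the assumptions of \cite{ROKB:2025}, the proof covers any bounded set of initial actions once the frequency is large enough, and it gives an explicit decay rate.

The individual devices are not new. The closest argument in structure is that of Grushkovskaya, Zuyev and Ebenbauer \cite{GZE:2018}, who prove practical exponential stability for a single cost function by iterating a one-period estimate. The use of a state transformation to avoid averaging theorems in bounded ES is due to Mazenc, Malisoff and Fridman \cite{MMF:2024,MMF:2025}. Removing the leading oscillation and freezing the state over a period are classical in averaging \cite{SVM:2007}, and our row-sum estimate is the familiar one for the damped Jacobi iteration. Our contribution is a combination of these devices that needs no second-order expansion and no separate stability analysis of a limit system.

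One point in the original statement needs care. Its residual is written $\mathcal{O}(1/\tw)$, where $\tw$ is the base frequency. After equation (5.18) and in the Appendix of \cite{ROKB:2025}, this symbol is defined as a quantity that tends to zero as $\tw\to\infty$. We prove the theorem in that sense, with the bound $C/\sqrt{\tw}$. The same order is stated on finite time intervals in \cite[Proposition~3]{RWKBS:2026}. With the conventional reading $C/\tw$, the theorem is false for every game that meets its assumptions, as Proposition~\ref{prop:sharp} shows.

Section~\ref{sec2} describes the game. Section~\ref{sec3} recalls the update law and removes the oscillation, Section~\ref{sec4} averages what remains, and Section~\ref{sec5} states and proves the theorem. Section~\ref{sec6} shows that the residual has the optimal order, and Section~\ref{sec7} concludes. The Appendix contains two complements that the main proof does not use.

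\section{Problem Formulation}
\label{sec2}

Player $i\in\{1,\dots,N\}$ chooses $\theta_i\in\mathbb{R}$ and seeks to maximize
\begin{align}
J_i(\theta)=\frac12\sum_{j=1}^N\sum_{l=1}^N H^i_{jl}\theta_j\theta_l+\sum_{j=1}^N h^i_j\theta_j+c^i\,, \label{eq:J}
\end{align}
where $H^i_{jl}=H^i_{lj}$ and $H^i_{ii}<0$. Let $H$ be the matrix with entries $H^i_{ij}$, let $h$ be the vector with entries $h^i_i$, and write $\partial_j=\partial/\partial\theta_j$.

\begin{assum}\label{assum:SDD}
For every $i$, the margin $d_i:=|H^i_{ii}|-\sum_{j\neq i}|H^i_{ij}|$ is positive.
\end{assum}

This is strict diagonal dominance, so $H$ is invertible \cite{HJ:1985}. Since $\partial_iJ_i(\theta)=(H\theta+h)_i$ and $H^i_{ii}<0$, the unique Nash equilibrium is $\theta^*=-H^{-1}h$, which is Assumption~2.1 of \cite{ROKB:2025}. Moreover,
\begin{align}
\partial_iJ_i(\theta)=\big(H(\theta-\theta^*)\big)_i\,. \label{eq:grad}
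\end{align}

We write $\|\cdot\|$ for the Euclidean norm and $\ninf{\cdot}$ for the maximum norm. The matrix norm induced by the latter is the largest absolute row sum.

\section{Nash Equilibrium Seeking with Bounded Update Rates}
\label{sec3}

With gains $\alpha_i,k_i>0$, the players follow the law
\begin{align}
\dot\theta_i=\sqrt{\alpha_i\omega_i}\,\cos\phi_i(t,\theta)\,,\qquad \phi_i(t,\theta):=\omega_it-k_iJ_i(\theta)\,. \label{eq:law}
\end{align}
System (3.7) of \cite{ROKB:2025} is (\ref{eq:law}) in vector form. The right-hand side is smooth and bounded, so solutions are unique and exist for all time.

\begin{assum}\label{assum:w}
The frequencies are $\omega_i=n_i\tw$, where $n_1,\dots,n_N$ are distinct positive integers.
\end{assum}

This is Assumption~3.1 of \cite{ROKB:2025} with denominators cleared, and $\tw$ is the same parameter as there. The game, the gains and the $n_i$ are fixed, and only $\tw$ varies. The common period is $T:=2\pi/\tw$.

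Define the error with the oscillation removed by
\begin{align}
z_i(t):=\theta_i(t)-\theta_i^*-r_i\sin\phi_i(t,\theta(t))\,,\qquad r_i:=\sqrt{\alpha_i/\omega_i}\,. \label{eq:z}
\end{align}
When we differentiate, the term $r_i\omega_i\cos\phi_i$ cancels $\dot\theta_i$ and leaves $\dot z_i=k_ir_i\cos\phi_i\sum_j\partial_jJ_i\,\dot\theta_j$. That is, $\dot z(t)=F(t,\theta(t))$ with
\begin{align}
F_i(t,\theta):=k_i\sum_{j=1}^N\sqrt{\frac{\alpha_i\alpha_jn_j}{n_i}}\;\partial_jJ_i(\theta)\cos\phi_i(t,\theta)\cos\phi_j(t,\theta)\,. \label{eq:F}
\end{align}
Here $t$ and $\tw$ occur only inside the cosines. Hence $F$ and its derivatives in $\theta$ are bounded on bounded sets of $\theta$, uniformly in $t$ and $\tw$.

Next, set
\begin{align}
\delta:=2T\max_i\sqrt{\alpha_i\omega_i}=\frac{4\pi\max_i\sqrt{\alpha_in_i}}{\sqrt{\tw}}\,. \label{eq:delta}
\end{align}
By (\ref{eq:law}), each action moves by at most $\delta/2$ in time $T$. Also $r_i\le\delta/2$, because $1/\omega_i\le T$. Every solution therefore satisfies
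\begin{align}
\ninf{\theta(s)-\theta^*-z(t)}\le\delta\qquad\text{whenever }|s-t|\le T\,. \label{eq:near}
\end{align}

\section{Averaging over One Period}
\label{sec4}

Fix a point $\zeta\in\mathbb{R}^N$. The functions $s\mapsto\cos\phi_i(s,\zeta)$ are sinusoids whose frequencies are distinct positive multiples of $\tw$. The mean of $\cos\phi_i\cos\phi_j$ over a period is thus $1/2$ if $i=j$ and $0$ otherwise. By (\ref{eq:F}) and (\ref{eq:grad}),
\begin{align}
\int_t^{t+T}F(s,\zeta)\,ds=T\cA(\zeta-\theta^*)\,, \label{eq:mean}
\end{align}
where $\cA:=\operatorname{diag}(\kappa_1,\dots,\kappa_N)H$ and $\kappa_i:=\alpha_ik_i/2$. This ordinary average is the right-hand side of the Lie-bracket system (4.13) of \cite{ROKB:2025},
\begin{align}
\dot{\bar\theta}=\cA(\bar\theta-\theta^*)\,,\qquad\bar\theta(0)=\theta(0)\,. \label{eq:LB}
\end{align}

\section{Stability Analysis}
\label{sec5}

\begin{theorem}\label{thm:main}
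Consider the game (\ref{eq:J}) and the update law (\ref{eq:law}) under Assumptions~\ref{assum:SDD} and~\ref{assum:w}. Let $M=\sqrt N$ and $m=\min_i\kappa_id_i>0$. For every $R>0$ there are constants $C,\omega^*>0$ such that, if $\tw\ge\omega^*$ and $\|\theta(0)-\theta^*\|\le R$, then
\begin{align}
\|\theta(t)-\theta^*\|\le M e^{-mt}\|\theta(0)-\theta^*\|+\frac{C}{\sqrt{\tw}}\,,\qquad\forall t\ge0\,. \label{eq:thm}
\end{align}
\end{theorem}

\begin{proof}
Let $L$ be a Lipschitz constant of $F(t,\cdot)$ in the maximum norm on the cube $\cC:=\{\theta:\ninf{\theta-\theta^*}\le R+2\}$, valid for all $t$ and $\tw$. Take $\tw$ so large that
\begin{align}
(1+L/m)\,\delta\le1\qquad\text{and}\qquad T\kappa_i|H^i_{ii}|\le1\quad\text{for all }i\,. \label{eq:large}
\end{align}

Suppose that $\ninf{z(t)}\le R+1$, and put $\zeta=\theta^*+z(t)$. By (\ref{eq:near}), for $s\in[t,t+T]$ the points $\theta(s)$ and $\zeta$ lie in $\cC$ and within $\delta$ of each other. Replacing $\theta(s)$ by $\zeta$ in $z(t+T)=z(t)+\int_t^{t+T}F(s,\theta(s))\,ds$ and using (\ref{eq:mean}), we get
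\begin{align}
\ninf{z(t+T)-(I+T\cA)z(t)}\le LT\delta\,. \label{eq:euler}
\end{align}
By (\ref{eq:large}) and $H^i_{ii}<0$, row $i$ of $I+T\cA$ has absolute sum $1-T\kappa_id_i$. Hence $\ninf{I+T\cA}=1-mT$, and
\begin{align}
\ninf{z(t+T)}\le(1-mT)\ninf{z(t)}+LT\delta\,. \label{eq:step}
\end{align}

It follows by induction that
\begin{align}
\ninf{z(pT)}\le(1-mT)^p\ninf{z(0)}+\frac{L\delta}{m}\,,\qquad p=0,1,2,\dots \label{eq:ind}
\end{align}
Indeed, this is clear for $p=0$. If it holds for $p$, its right-hand side is at most $R+\delta+L\delta/m\le R+1$, by (\ref{eq:near}) and (\ref{eq:large}). So (\ref{eq:step}) applies at $t=pT$ and gives (\ref{eq:ind}) for $p+1$.

Given $t\ge0$, take $p=\lceil t/T\rceil$, so that $(1-mT)^p\le e^{-mt}$. Combining (\ref{eq:ind}) with (\ref{eq:near}) at times $pT$ and $0$ yields
\begin{align}
\ninf{\theta(t)-\theta^*}\le e^{-mt}\ninf{\theta(0)-\theta^*}+(2+L/m)\,\delta\,. \label{eq:final}
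\end{align}
Since $\ninf{\cdot}\le\|\cdot\|\le\sqrt N\ninf{\cdot}$, this proves (\ref{eq:thm}) with
\begin{align*}
C=4\pi\sqrt N\,(2+L/m)\max_i\sqrt{\alpha_in_i}\,. &\qedhere
\end{align*}
\end{proof}

\section{Size of the Residual Set}
\label{sec6}

From here on, $O(\cdot)$ has its conventional meaning. Its constants may depend on $R$, but not on time, on $\tw$, or on the initial condition. By (\ref{eq:final}) and (\ref{eq:large}), the solutions in Theorem~\ref{thm:main} stay in $\cC$. Thus $\ninf{\dot z}\le B$ for a constant $B$ of this kind.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, for all sufficiently large $\tw$, every solution with $\|\theta(0)-\theta^*\|\le R$ satisfies
\begin{align}
\limsup_{t\to\infty}|\theta_i(t)-\theta_i^*|\ge\sqrt{\frac{\alpha_i}{n_i\tw}}-\frac{2\pi B}{\tw}\,,\qquad i=1,\dots,N\,. \label{eq:lower}
\end{align}
In particular, the residual in (\ref{eq:thm}) cannot be replaced by $O(1/\tw)$, or by any $o(\tw^{-1/2})$, for any choice of $M,m>0$ and however close $\theta(0)$ is to $\theta^*$.
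\end{proposition}

\begin{proof}
On any interval $[t,t+2T]$ with $t\ge0$, each action moves by at most $\delta$. The phase $\phi_i(s,\theta(s))$ therefore advances by $4\pi n_i+O(\delta)$, which exceeds $2\pi$ for large $\tw$. So the interval contains times $s_\pm$ at which $\sin\phi_i=\pm1$. By (\ref{eq:z}),
\begin{align*}
\theta_i(s_+)-\theta_i(s_-)=2r_i+z_i(s_+)-z_i(s_-)\ge2r_i-2BT\,.
\end{align*}
One of these two values is at distance at least $r_i-BT$ from $\theta_i^*$. As $t$ is arbitrary, (\ref{eq:lower}) follows.
\end{proof}

As an illustration, take the four-firm oligopoly of \cite[Section~6]{ROKB:2025}. Its data give
\begin{align*}
(d_i)=\Big(\frac{60}{19},\frac{140}{57},\frac{55}{38},\frac{35}{38}\Big)\,,\qquad(\kappa_i)=(0.15,\,0.45,\,0.25,\,0.6)\,.
\end{align*}
When the probing frequencies are scaled up sufficiently, Theorem~\ref{thm:main} applies with $M=2$ and $m=55/152\approx0.36$. The price of firm $i$ then keeps oscillating, with an amplitude of at least $\sqrt{0.05/\omega_i}-O(1/\tw)$.

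\section{Conclusion}
\label{sec7}

For diagonally dominant quadratic games with distinct, rationally related probing frequencies, the stability of NES with bounded update rates follows from the identities (\ref{eq:F}) and (\ref{eq:mean}) and the recursion (\ref{eq:step}). For large $\tw$ and bounded initial errors, the residual set has size of exact order $\tw^{-1/2}$. We have not optimized the constant $C$ or the frequency threshold (\ref{eq:large}). For sharp numerical design bounds, the constructive methods of \cite{ZF:2022,MMF:2025} are a natural starting point.

\appendix
\section{Appendix: Two Further Consequences of the Euler Step}

The first complement is the all-time approximation by the Lie-bracket system, which \cite{ROKB:2025} obtains by citation.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, the solution of (\ref{eq:LB}) satisfies $\sup_{t\ge0}\|\theta(t)-\bar\theta(t)\|=O(\tw^{-1/2})$.
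\end{proposition}

\begin{proof}
Put $x=\bar\theta-\theta^*$. The row-sum estimate gives $\ninf{e^{t\cA}}=\lim_{p\to\infty}\ninf{(I+t\cA/p)^p}\le1$ for $t\ge0$. So $x$, $\dot x$ and $\ddot x$ are $O(1)$, and $x(t+T)=(I+T\cA)x(t)+O(T^2)$. By (\ref{eq:euler}) and $T=O(\delta)$, the differences $e_p=z(pT)-x(pT)$ satisfy
\begin{align*}
\ninf{e_{p+1}}\le(1-mT)\ninf{e_p}+O(T\delta)\,,\qquad\ninf{e_0}\le\delta\,.
\end{align*}
Hence $e_p=O(\delta)$ uniformly in $p$. Between the sampling times, use (\ref{eq:near}) and $\dot x=O(1)$.
\end{proof}

The second complement shows that the order $1/\tw$ does hold for the error with the oscillation removed, under an additional condition on the frequencies. The oligopoly example meets this condition, since its largest frequency is less than twice its smallest.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, assume also that $n_i\ne n_j+n_l$ for all $i,j,l$, not necessarily distinct. Then $\ninf{z(t)}\le e^{-mt}\ninf{z(0)}+O(1/\tw)$ for all $t\ge0$.
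\end{proposition}

\begin{proof}
Let $t=pT$, $\zeta=\theta^*+z(t)$ and $s\in[t,t+T]$. We have $\dot z=O(1)$, $r_l\le\delta$, $\ninf{\theta(s)-\zeta}\le\delta$ and $\delta^2=O(T)$. So (\ref{eq:z}) gives $\theta_l(s)-\zeta_l=r_l\sin\phi_l(s,\zeta)+O(T)$, and Taylor's formula on $\cC$ gives
\begin{align*}
F(s,\theta(s))=F(s,\zeta)+\sum_{l=1}^N r_l\,\partial_lF(s,\zeta)\sin\phi_l(s,\zeta)+O(T)\,.
\end{align*}
By (\ref{eq:F}), the sum is a combination of sinusoids in $s$ with frequencies $(\pm n_i\pm n_j\pm n_l)\tw$. None of these is zero, so the sum integrates to zero over the period. The right-hand side of (\ref{eq:euler}) thus improves to $O(T^2)$, and the term $L\delta/m$ in (\ref{eq:ind}) improves to $O(T)$. For an arbitrary $t\ge0$, take $p=\lceil t/T\rceil$ and use $\dot z=O(1)$.
\end{proof}

\end{document}
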